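# Survey sampling targeted inference with high-dimensional Gaussian summaries: the $n\log(N/n)$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambaz, Joly and Mary prove a central limit theorem for a targeted estimator computed from $n$ observations selected among $N$. Their best variance is obtained by stratifying on a summary measure with finitely many values. We add to the summary a vector of any dimension $d$, Gaussian with known law within each stratum. Under a bracketing condition and their consistency and remainder assumptions, we prove the central limit theorem for two new designs. The variance explained linearly by the vector is multiplied by explicit factors that depend on $R=\lim n\log(N/n)/d$. A one-pass design removes it entirely when $d=o(n\log(N/n))$, which allows $d\gg n$. The confidence intervals have asymptotically exact level if $d=o(n^2)$. For the mean in a Gaussian linear model and for every $R$, our best variance is minimax among all sequential designs and all estimators. In that model, determinantal and rejective designs with inclusion probabilities $O(n/N)$ draw no minimax benefit from the vector once $d/n\to\infty$.

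## 1 Introduction

Suppose that a confidence interval (CI) is wanted for a pathwise differentiable real parameter $\psi_0=\Psi(P_0)$, that $N$ independent observations from $P_0$ are stored, and that only $n\ll N$ of them can be processed. A summary of every observation is available to guide the selection. Following Bertail, Chambaz and Joly (2016), Chambaz, Joly and Mary (2016, hereafter CJM) prove a central limit theorem (CLT) for the targeted minimum loss estimator (TMLE) built on the selected observations. When the summary takes finitely many values, their stratified determinantal design removes the part of the asymptotic variance that the summary explains.

How large a summary can be exploited in this way? Adjusting the estimator by regression (An et al., 2026; Qiu et al., 2026; Sinai et al., 2026) requires learning the regression from $n$ observations. Alternatively, one can balance the sample (Deville and Tillé, 2004; Fuller, 2009; for experiments, Turner, Meka and Rigollet, 2020; Harshaw et al., 2024). For $d$ covariates with no sparsity or low-rank structure, the guarantees that we know of for either approach stop at $d$ of order $n$.

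We show that for Gaussian summaries the limit is $n\log(N/n)$, which is asymptotically the logarithm of the number of possible samples. A well-chosen sample can therefore cancel a regression that has too many coefficients to be learned. We obtain the CLT for the TMLE below, at and above this threshold, and a matching minimax bound with its exact constant.

Our designs pick one observation per batch, as in ranked set sampling (McIntyre, 1952). One is a form of herding (Welling, 2009). Both parallel the encoders of sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014; Venkataramanan, Sarkar and Tatikonda, 2014). The main difficulty is that the selected sample is exponentially atypical, while the TMLE involves arbitrary nonlinear functions of it. We show that only their linear part is affected.

Section 2 states the CLT, and Section 3 describes and analyzes the designs. Section 4 shows that the variance cannot be reduced further. The proofs are collected in Section 5.

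## 2 Template for targeted inference with high-dimensional summaries

Section 2.1 sets up the sampling problem and Section 2.2 states the main theorem. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for Euclidean and operator norms.

### 2.1 Summary measures and weighted sample

The observations $O_1,\dots,O_N$ are independent with law $P_0$, which may depend on $N$. The summary $(V_i,X_i)$ is a function of $O_i$, observed for every $i$.

**G.** $V$ takes the values $1,\dots,\nu$ with fixed probabilities $p_v>0$. Given $V$, the vector $X$ is standard Gaussian in $\mathbb R^d$.

After standardization, G covers any vector that is Gaussian in each stratum with known mean and covariance. Proposition 4 gives a regime in which these can be estimated. The case $d=0$ is the stratified setting of CJM. Throughout,
$$n\to\infty,\qquad L=\log(N/n)\to\infty,\qquad nL/d\to R\in[0,\infty].$$

Stratum $v$ contains $N_v$ observations, from which we select a set $S_v$ of size $n_v$. The $n_v$ sum to $n$, may depend on $V_1,\dots,V_N$, and satisfy $n_v/n\to w_v>0$ in probability. In the notation of CJM, $w_v=p_vh(v)$. We keep the Horvitz–Thompson weights of stratified sampling:
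$$P_n^{HT}=\sum_{v=1}^\nu\frac{N_v}{Nn_v}\sum_{i\in S_v}\mathrm{Dirac}(O_i),\qquad \mathbb G_n=\sqrt n\,(P_n^{HT}-P_0).$$
All statements refer to the joint law of the data and the design.

### 2.2 CLT on the TMLE and confidence intervals

**The variance.** For $f\in L^2(P_0)$, let
$$\beta_v(f)=E[f(O)X\mid V=v],\qquad \tau_v^2(f)=\|\beta_v(f)\|^2,\qquad \sigma_v^2(f)=\mathrm{Var}[f(O)\mid V=v]-\tau_v^2(f).$$
Thus $\tau_v^2(f)$ is the variance explained linearly by $X$ in stratum $v$, and $\sigma_v^2(f)$ is the residual variance. Set $I(x)=(x-1-\log x)/2$ for $0<x\le1$, and define
$$\kappa_{\rm exh}(R)=I^{-1}(R),\qquad \kappa_{\rm her}(R)=\frac{\{1-\kappa_{\rm exh}(2R)\}^2}{8R}.$$
Both extend continuously to $[0,\infty]$, with value $1$ at $0$ and $0$ at $\infty$. They correspond to the *exhaustive* and *herding* designs of Section 3.1. **Herding is used for any $R\in[0,\infty]$, and the exhaustive design for $R<\infty$.** With $\kappa$ the function of the design in use, let
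$$\Sigma(f)=\sum_{v=1}^\nu\frac{p_v^2}{w_v}\Big\{\sigma_v^2(f)+\kappa(w_vR)\,\tau_v^2(f)\Big\}.\tag{1}$$

**The TMLE.** Let $D(P)$ be the influence function of $\Psi$ at $P$. As in CJM, $\psi_n^*=\Psi(P_n^*)$, where $P_n^*$ is constructed so that
$$P_n^{HT}D(P_n^*)=o_P(n^{-1/2}).\tag{2}$$
We call a sequence of functions $f$ *uniformly square integrable* if $\sup_NP_0f^2\mathbf 1\{|f|>M\}\to0$ as $M\to\infty$. The assumptions involve a class $\mathcal F$, which may depend on $N$.

**B1.** $\mathcal F$ has a uniformly square integrable envelope. Moreover, $\log N_{[\,]}(\epsilon,\mathcal F,L^2(P_0))\le e(\epsilon)$ for a fixed function $e$ with $\int_0^1\sqrt{e(\epsilon)}\,d\epsilon<\infty$.

**B2.** $D(P_n^*)\in\mathcal F$ with probability tending to one. There is $f_1\in\mathcal F$ with $\|D(P_n^*)-f_1\|_{2,P_0}=o_P(1)$ and $\Sigma(f_1)\to\sigma_0^2>0$.

**B3.** $(1-\gamma_n)(\psi_n^*-\psi_0)+P_0D(P_n^*)=o_P(n^{-1/2})$, where $\gamma_n$ converges in probability to a constant other than $1$. An estimator $\hat\gamma_n=\gamma_n+o_P(1)$ is available.

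B2 and B3 correspond to A2 and A3 of CJM. The functional CLT that they assume in A1, and the variance estimator that they assume in A2, are supplied here.

**Estimating the variance.** Suppose that $d=o(n^2)$. Choose $n_0=o(n)$ with $d+1=o(n_0^2)$, and set the first $n_0$ observations aside before sampling. Let $f_n$ be $D(P_n^*)$ clipped at $\pm M$, where $M=\{n_0^2/(d+1)\}^{1/16}$.

Among the set-aside observations of stratum $v$, estimate $\mathrm{Var}[f_1\mid V=v]$ by the empirical variance of $f_n$. Estimate $\tau_v^2(f_1)$ by the average over pairs $i\ne j$ of
$$f_n(O_i)f_n(O_j)\langle X_i,X_j\rangle,$$
a moment estimator of the type used by Dicker (2014) and Kong and Valiant (2018). Substitution in (1) gives $\hat\sigma^2$.

**Theorem 1.** *Under G, (2) and B1–B3, $(1-\gamma_n)\sqrt n(\psi_n^*-\psi_0)$ converges in law to $\mathcal N(0,\sigma_0^2)$. If moreover $d=o(n^2)$, then $\hat\sigma^2\to\sigma_0^2$ in probability, and*
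$$\Big[\psi_n^*\pm\frac{\xi_{1-\alpha/2}\,\hat\sigma}{|1-\hat\gamma_n|\sqrt n}\Big]$$
*covers $\psi_0$ with probability tending to $1-\alpha$. Here $\xi_{1-\alpha/2}$ is the standard normal quantile.*

Replacing $\kappa$ by $1$ in (1) gives the variance $\Sigma_h^\Pi(f,f)$ of Proposition 0.4 in CJM. The new variance equals theirs when $d=0$. It is strictly smaller as soon as $R>0$ and some $\tau_v(f)$ is positive. No linear model is assumed for $f_1$ given $X$.

## 3 Survey sampling designs and their empirical process

Section 3.1 defines the two designs. Section 3.2 establishes the counterpart of assumption A1 for them.

### 3.1 The herding and exhaustive designs

If $d<n\sqrt L+\sqrt n\,L$, append independent artificial standard Gaussian coordinates to each $X_i$ until this dimension is reached. This changes neither $R$ nor (1). From now on, in the description and analysis of the designs, $d$ is the enlarged dimension, so that
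$$n+L=o(d).\tag{3}$$

Let $U_i=X_i/\|X_i\|$. Split stratum $v$ at random into $n_v$ batches of size $\lfloor N_v/n_v\rfloor$, discarding the remainder. A *transversal* is a choice of one observation in each batch.

**Herding.** Visit the batches in turn. In each, select the observation whose $U_i$ has the smallest inner product with the sum of the unit vectors already selected in the stratum. For the first batch, use an independent uniform direction in place of this sum.

**Exhaustive design.** Select the transversal $S_v$ that minimizes $\|\sum_{i\in S_v}U_i\|$.

Herding takes one pass and one inner product per observation. The exhaustive design searches exponentially many transversals, and serves to identify the optimal variance. As an indication, $\kappa_{\rm her}(1)\approx0.12$ and $\kappa_{\rm exh}(1)\approx0.05$.

### 3.2 The empirical process

Let $\Gamma_v$ be the Gram matrix of $(U_i)_{i\in S_v}$.

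**Proposition 2.** *Under G, for each $v$,*
$$\|\Gamma_v\|=O_P(1),\qquad-\log\det\Gamma_v=o_P(n),\qquad\frac1{n_v}\Big\|\sum_{i\in S_v}U_i\Big\|^2\to\kappa(w_vR)\ \text{ in probability}.$$

Both designs depend on the $X_i$ only through their directions, and are invariant under rotation. Together with Proposition 2, this is all that the next result uses.

**Proposition 3.** *Assume G.*

*(a) If $f$ is uniformly square integrable and $\Sigma(f)\to\sigma^2$, then $\mathbb G_nf$ converges in law to $\mathcal N(0,\sigma^2)$.*

*(b) Under B1, for every $\epsilon>0$,*
$$\lim_{\delta\to0}\limsup_{N}\Pr{}^*\Big(\sup_{f,g\in\mathcal F,\ \|f-g\|_{2,P_0}<\delta}|\mathbb G_n(f-g)|>\epsilon\Big)=0.$$

For a large enough data set, herding does not require the Gaussian parameters to be known. We have not optimized the exponent below.

**Proposition 4.** *Assume G, $R>0$ and $N\ge n^8$. Suppose that in each stratum only an unknown invertible affine image of $X$ is observed, and is standardized by its empirical mean and covariance. The resulting herding design can be coupled with that of Section 3.1 so that both select the same sample with probability tending to one.*

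## 4 Optimizing over all survey sampling designs

This section shows, on the example of a mean, that the variance in Theorem 1 cannot be improved in general.

Let $d\ge1$ be the original dimension, and fix $\sigma_v>0$ and $\tau_v\ge0$. Let $\mathcal M$ be the set of laws of $O=(V,X,Y)$ that satisfy G and
$$Y=a_V+\langle\beta_V,X\rangle+\sigma_V\varepsilon,\qquad|a_v|\le1,\quad\|\beta_v\|\le\tau_v,$$
where $\varepsilon$ is standard Gaussian and independent of $(V,X)$. The parameter is $\Psi(P)=E_PY$, and its TMLE is $P_n^{HT}Y$. Define
$$\sigma_*^2(R)=\min_{w_v>0,\ \sum w_v=1}\ \sum_v\frac{p_v^2}{w_v}\big\{\sigma_v^2+\kappa_{\rm exh}(w_vR)\tau_v^2\big\}.$$
By the Cauchy–Schwarz inequality,
$$\sigma_*(0)=\sum_vp_v\sqrt{\sigma_v^2+\tau_v^2},\qquad\sigma_*(\infty)=\sum_vp_v\sigma_v.$$
When $\|\beta_v\|=\tau_v$, the squares of these two numbers are the optimal variance (0.13) of CJM, evaluated with the summaries $V$ and $(V,X)$ respectively.

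A *procedure* sees all summaries, reads at most $n$ observations, and returns an estimator $\hat\psi$. Each choice may be randomized and may depend on everything read before. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *(a) For every procedure and every $c>0$,*
$$\limsup_N\ \inf_{P\in\mathcal M}\Pr{}_P\big(\sqrt n\,|\hat\psi-\Psi(P)|\le c\,\sigma_*(R)\big)\le2\Phi(c)-1.\tag{4}$$
*The infimum converges to $2\Phi(c)-1$ for the TMLE with the minimizing allocation, under the exhaustive design if $R<\infty$ and under herding if $R=\infty$.*

*(b) Suppose that $n=o(d)$ and that the sample is drawn from a determinantal or rejective design of size $n$, with first order inclusion probabilities at most $Cn/N$ for a constant $C$. The design may depend on all the summaries. Then (4) holds for every estimator with $\sigma_*(0)$ in place of $\sigma_*(R)$.*

Suppose that some $\tau_v$ is positive. Then $\sigma_*(R)>\sigma_*(\infty)$ for all finite $R$. Arguing along subsequences, the variance $\sigma_*^2(\infty)$ is attainable uniformly over $\mathcal M$ **if and only if $d=o(n\log(N/n))$**. In the range $n\ll d\ll n\log(N/n)$, herding removes all the variance explained by $X$. In the worst case over $\mathcal M$, the designs in (b) remove none of it, whatever adjustment is made afterwards.

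## 5 Proofs

### 5.1 Proof of Theorem 1

By (2), B3, B2 and Proposition 3(b),
$$(1-\gamma_n)\sqrt n(\psi_n^*-\psi_0)=\mathbb G_nD(P_n^*)+o_P(1)=\mathbb G_nf_1+o_P(1).$$
Proposition 3(a) gives the CLT.

Since $M\to\infty$ and $f_1$ is uniformly square integrable, $\|f_n-f_1\|_{2,P_0}=o_P(1)$. Bessel's inequality then gives $\|\beta_v(f_n)-\beta_v(f_1)\|=o_P(1)$.

The set-aside observations are independent of $f_n$, and stratum $v$ contains $k\sim p_vn_0$ of them, in probability. Given $f_n$ and $k$, the empirical variance has error $O_P(M^2/\sqrt k)=o_P(1)$. The pair average is a U-statistic with mean $\tau_v^2(f_n)$. Its kernel has second moment at most $M^4d$, and its projection $f_n(O)\langle\beta_v(f_n),X\rangle$ has second moment at most $M^4$. Its variance is therefore $O(M^4/k+M^4d/k^2)=o(1)$. Hence $\hat\sigma^2\to\sigma_0^2$, and Slutsky's lemma concludes. ∎

### 5.2 Reduction to one stratum, and two Gaussian facts

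Let $P_v$ be the law of $O$ given $V=v$, and let $\mathbb G_{n,v}f=n_v^{-1/2}\sum_{i\in S_v}\{f(O_i)-P_vf\}$. Then
$$\mathbb G_nf=\sum_v\frac{N_v}N\sqrt{\frac n{n_v}}\;\mathbb G_{n,v}f+\sqrt n\sum_v\Big(\frac{N_v}N-p_v\Big)P_vf.$$
The last term is $O_P(\sqrt{n/N})=o_P(1)$, uniformly on bounded subsets of $L^2(P_0)$. Given $V_1,\dots,V_N$, the strata are independent. It thus suffices to prove Propositions 2–4 for a single stratum of deterministic size.

In Sections 5.3–5.5 we accordingly write $P,n,N,R$ for $P_v,n_v,N_v,w_vR$, and $m=\lfloor N/n\rfloor$. Then (3) holds, $m\to\infty$ and $n\log m/d\to R$. The members of a transversal are indexed by their batch number $k=1,\dots,n$.

We use two standard facts.

**(F1)** For $0<x\le1$, $\Pr(\chi_d^2\le xd)$ is at most $e^{-dI(x)}$ and equals $e^{-dI(x)+o(d)}$ (Cramér's theorem).

**(F2)** If $G$ is a $k\times d$ standard Gaussian matrix with $k\le d$, the singular values of $G/\sqrt d$ lie within $\sqrt{k/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$ (Davidson and Szarek, 2001).

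When $R<\infty$, there are at most $(eN/n)^n=e^{O(d)}$ subsets of size $n$. By (F2), there is then a constant $C$ such that, with probability tending to one,
$$\text{every matrix whose rows are at most }n\text{ of the }X_i/\sqrt d\text{ has norm at most }C.\tag{5}$$

### 5.3 Proof of Proposition 2

**The determinant.** For a fixed transversal, Gram–Schmidt orthogonalization gives $\det\Gamma=\prod_{k=2}^nB_k$, with independent $B_k\sim\mathrm{Beta}(\frac{d-k+1}2,\frac{k-1}2)$. Let $\digamma$ be the digamma function. For large $N$, the formula for Beta moments yields
$$\log EB_k^{-d/4}\le\tfrac{k-1}2\{\digamma(d/2)-\digamma(d/8)\}\le k.$$
Hence $E(\det\Gamma)^{-d/4}\le e^{n^2}$. By Markov's inequality and a union bound, with probability tending to one all $m^n$ transversals satisfy
$$-\log\det\Gamma\le8(n^2+n\log m)/d=o(n).$$

**The exhaustive design.** By (F2) with $k=1$, and since $\log N=o(d)$, we have $\max_i|\,\|X_i\|/\sqrt d-1|=o_P(1)$. With (5), this gives $\|\Gamma\|=O_P(1)$ and $\|\sum_kU_k-\sum_kX_k/\sqrt d\|=o_P(\sqrt n)$, uniformly over transversals. It remains to prove that
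$$T=\min_{\text{transversals}}\Big\|\sum_kX_k\Big\|\Big/\sqrt{nd}$$
converges in probability to $\kappa_{\rm exh}(R)^{1/2}$.

If $x<\kappa_{\rm exh}(R)$, then $\Pr(T^2\le x)\le m^ne^{-dI(x)}\to0$. When $R=0$, any fixed transversal gives the matching upper bound.

Suppose that $R>0$, and fix $x\in(\kappa_{\rm exh}(R),1)$, so that $I(x)<R$. Let $Z$ count the transversals with $\|\sum_kX_k\|^2\le xnd$. If two transversals share $qn$ members, their sums divided by $\sqrt n$ are standard Gaussian vectors with correlation $q$. For any $\lambda\ge0$, Chernoff's bound shows that both are counted with probability at most
$$e^{\lambda xd}\{(1+\lambda)^2-\lambda^2q^2\}^{-d/2}.$$
Take $\lambda=(1-q/2)\lambda_0$ with $\lambda_0=1/x-1$. Using $(1-q/2)(1+q)\ge1$ and then Taylor's formula,
$$(1+\lambda)^2-\lambda^2q^2\ge1+(2-q)\lambda_0+\tfrac12(2-q)(1-q)\lambda_0^2\ge(1+\lambda_0)^{2-q}.$$
The probability is therefore at most $e^{-(2-q)dI(x)}$. Summing over overlaps gives
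$$EZ^2\le m^{2n}e^{-2dI(x)}\big(1+e^{dI(x)/n}/m\big)^n\le2^nm^{2n}e^{-2dI(x)}=e^{o(d)}(EZ)^2.$$
Thus $\Pr(T\le\sqrt x)\ge e^{-o(d)}$.

We boost this bound by concentration, a device due to Frieze (1990). The variable $\sqrt d\,T$ is a 1-Lipschitz function of the Gaussian coordinates, so $\Pr(|T-\mathrm{med}\,T|>\epsilon)\le2e^{-d\epsilon^2/2}$. It follows that $\mathrm{med}\,T\le\sqrt x+o(1)$ and $T\le\sqrt x+o_P(1)$. Finally, let $x\downarrow\kappa_{\rm exh}(R)$.

**Herding.** Let $s_k=U_1+\dots+U_k$, $\rho_k=\|s_k\|$ and $\theta_k=s_k/\rho_k$, with $s_0=0$ and $\theta_0$ the initial direction. Then
$$U_k=-t_k\theta_{k-1}+z_k,\qquad\rho_k^2=\rho_{k-1}^2+1-2t_k\rho_{k-1}.\tag{6}$$
Here $t_k$ is independent of the past, and is distributed as the largest first coordinate of $m$ independent uniform unit vectors. Given $t_k$ and the past, $z_k$ is uniform on the sphere of radius $\sqrt{1-t_k^2}$ in $\theta_{k-1}^\perp$.

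The Poincaré inequality on a product of spheres gives $\mathrm{Var}\,t_k\le1/(d-1)$. Comparison with the maximum of $m$ Gaussian variables gives $t_k\sim\sqrt{2\log m/d}$ in probability. Consequently $t:=Et_k\sim\sqrt{2\log m/d}$, and $t\to0$.

Put $\rho_*=1/(2t)$ and $\Delta_k=\rho_{k-1}-\rho_*$. By (6),
$$\rho_k^2-\rho_*^2=(\rho_{k-1}^2-\rho_*^2)-2t\Delta_k-2(t_k-t)\rho_{k-1}.$$
Square this identity and take expectations. Since $4t(\rho_{k-1}+\rho_*)\ge2$ and $\rho_{k-1}^2\le2\Delta_k^2+2\rho_*^2$, for large $N$ we get
$$E(\rho_k^2-\rho_*^2)^2\le E(\rho_{k-1}^2-\rho_*^2)^2-E\Delta_k^2+8\rho_*^2/(d-1).$$
Summing over $k$, and using $n=o(d)$ and $\rho_*\to\infty$, gives
$$E(\rho_n^2-\rho_*^2)^2+\sum_{k\le n}E\Delta_k^2\le2\rho_*^4.\tag{7}$$

We now bound $\|\Gamma\|$. The direction of $z_k$ can be realized as that of $G_k-g_k\theta_{k-1}$, where the $G_k$ are independent standard Gaussian vectors and $g_k=\langle G_k,\theta_{k-1}\rangle$. These vectors have norm $\sqrt d(1+o_P(1))$ uniformly in $k$, and $\sum_kg_k^2=O_P(n)$. By (F2), the matrix with rows $z_k$ has norm $O_P(1)$.

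Let $a=2t^2\in(0,1)$ and $z_k'=z_k+(a\rho_{k-1}-t_k)\theta_{k-1}$. Since $a\rho_*=t$, inequality (7) gives
$$\sum_kE(a\rho_{k-1}-t_k)^2\le2a^2\rho_*^4+\frac n{d-1}=O(1).$$
So the matrix with rows $z_k'$ also has norm $O_P(1)$. Now $U_k=z_k'-as_{k-1}$, whence
$$U_k=z_k'-a\sum_{j<k}(1-a)^{k-1-j}z_j'.$$
This convolution has norm at most $2$ on $\ell^2$. Therefore $\|\Gamma\|=O_P(1)$.

If $R=\infty$, then $\rho_*^2\sim d/(8\log m)=o(n)$, and (7) gives $\rho_n^2/n\to0$ in probability.

If $R<\infty$, let $y_k=\rho_k^2/n\le\|\Gamma\|$. As $\sqrt n\,t_k\to\sqrt{2R}$ in $L^2$, (6) yields
$$y_k=\frac1n\sum_{j\le k}\big(1-\sqrt{8Ry_{j-1}}\big)+o_P(1)$$
uniformly in $k$. The interpolated paths are thus tight, and every limit solves $y'=1-\sqrt{8Ry}$ with $y(0)=0$. The solution is unique because the right side is nonincreasing in $y$. If $R=0$, then $y(1)=1$. Otherwise, separating variables shows that $\zeta=\sqrt{8Ry(1)}$ satisfies $-\zeta-\log(1-\zeta)=4R$, that is, $I(1-\zeta)=2R$. Hence $y(1)=\kappa_{\rm her}(R)$. ∎

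### 5.4 Proof of Proposition 3

**Conditioning on the Gram matrix.** The law of the selected $(U_1,\dots,U_n)$ is rotation invariant, and $n<d$. Given $\Gamma$, we can therefore write $U_k=Hu_k$, where the $u_k$ are fixed unit vectors with Gram matrix $\Gamma$ and $H$ is Haar distributed on $SO(d)$.

Selection uses directions only. So, given $H$, the $O_k$ are independent with laws $P(\cdot\mid U=Hu_k)$. In particular each $O_k$ has law $P$. We write $\bar g(u)=E[g(O)\mid U=u]$.

Let $s=\sum_ku_k$. By Proposition 2, it suffices to argue along deterministic sequences of Gram matrices such that, for some constant $K$,
$$\|\Gamma\|\le K,\qquad-\log\det\Gamma=o(n),\qquad\|s\|^2/n\to\kappa(R).$$

**A two-point inequality.** Let $g$ be a centered square integrable function on the sphere, with spherical harmonic components $g_l$. If $\langle u,u'\rangle=t$, the Funk–Hecke formula and Laplace's representation of the Gegenbauer polynomials (Müller, 1966) give
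$$E\,g(Hu)g(Hu')=\sum_{l\ge1}\|g_l\|_2^2\;E\big(t+i\sqrt{1-t^2}\,Z\big)^l.$$
Here $Z$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$. The complex variable in parentheses has modulus at most $1$, and mean squared modulus at most $t^2+1/(d-1)$. Thus
$$|E\,g(Hu)g(Hu')|\le\|g\|_2^2\Big(|t|^j+\frac1{d-1}\Big),\tag{8}$$
with $j=1$ in general, and $j=2$ if $g$ is also orthogonal to linear functions.

**A filtration.** Let $\mathcal A_k$ be generated by $Hs,O_1,\dots,O_k$, so that the sum of the directions is revealed first. Let $q_k$ be the projection of $u_k$ on $E_k=\mathrm{span}(s,u_1,\dots,u_{k-1})$.

The family $(s,u_1,\dots,u_{n-1})$ has Gram determinant $\det\Gamma$. Hence $\det\Gamma=\|s\|^2\prod_{k<n}(1-\|q_k\|^2)$, and
$$\sum_{k\le n}\|q_k\|^2\le1+2\log n-\log\det\Gamma=o(n).\tag{9}$$

Given $\mathcal A_{k-1}$, the rotation $H$ is uniform among those with the observed restriction to $E_k$. Therefore
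$$D_k(g):=E[g(O_k)\mid\mathcal A_{k-1}]=E[\bar g(Hu_k')\mid H],\qquad u_k'=q_k+\sqrt{1-\|q_k\|^2}\,\omega_k,$$
where $\omega_k$ is uniform on the unit sphere of $E_k^\perp$ and independent of $H$. For $j\le k$, the variable $D_j(g)$ is $\mathcal A_{k-1}$-measurable. It follows that
$$E\,D_j(g)D_k(g)=E\,\bar g(Hu_j')\bar g(Hu_k),\qquad\text{with}\qquad E\langle u_j',u_k\rangle^2\le\langle q_j,u_k\rangle^2+\frac1{d-n}.\tag{10}$$

**Proof of (a).** Center $f$, and write $f=\sqrt d\,\langle b,U\rangle+r$ with $b=\sqrt d\,E[fU]$. Then $r$ is uniformly square integrable, and $\bar r$ is orthogonal to constants and to linear functions.

For a unit vector $c$ we have $E\langle c,X-\sqrt d\,U\rangle^2\le2/d$, so $\|b-\beta(f)\|\to0$. Passing to subsequences, we may assume that $\|b\|$ and $Pr^2=Pf^2-\|b\|^2$ converge.

Apply (8) with exponent $2$ to (10), and use $\sum_k\langle q_j,u_k\rangle^2\le K\|q_j\|^2$. By (3) and (9),
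$$\sum_{j,k}|E\,D_j(r)D_k(r)|\le2Pr^2\Big(K\sum_j\|q_j\|^2+\frac{2n^2}{d-n}\Big)=o(n).\tag{11}$$
So $n^{-1/2}\sum_kr(O_k)$ differs by $o_P(1)$ from the martingale sum
$$\mathsf M_n=n^{-1/2}\sum_k\{r(O_k)-D_k(r)\}.$$

For a centered $g$, inequality (8) with exponent $1$ and (10) give
$$E\,D_k(g)^2\le Pg^2\big\{\|q_k\|^2+2(d-n)^{-1/2}\big\}.$$
By (9), $n^{-1}\sum_kD_k(g)\to0$ in $L^2$ whenever $Pg^2$ is bounded. Apply this to centered truncations of $r^2$. The truncation error is uniformly small in $L^1$, because each $O_k$ has law $P$. We obtain
$$n^{-1}\sum_kD_k(r^2)=Pr^2+o_P(1).$$
Also $n^{-1}\sum_kD_k(r)^2=o_P(1)$ by (11). The conditional variance of $\mathsf M_n$ is thus $Pr^2+o_P(1)$.

The variables $r(O_k)-D_k(r)$ are uniformly square integrable, so Lindeberg's condition holds. By the martingale CLT (Hall and Heyde, 1980, Corollary 3.1), $\mathsf M_n$ converges in law to $\mathcal N(0,\lim Pr^2)$.

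The martingale property and both conditions survive conditioning on any events of $\mathcal A_0$ whose probabilities stay bounded away from zero. Hence $\mathsf M_n$ is asymptotically independent of the linear part
$$n^{-1/2}\sum_k\sqrt d\,\langle b,U_k\rangle=\sqrt{d/n}\;\langle b,Hs\rangle,$$
which is $\mathcal A_0$-measurable. Since $Hs$ is uniform on the sphere of radius $\|s\|$, the linear part converges in law to $\mathcal N(0,\kappa(R)\lim\|b\|^2)$. Adding the two variances and combining the strata gives (1).

**Proof of (b).** We use the Brascamp–Lieb inequality on $SO(d)$ of Barthe, Cordero-Erausquin, Ledoux and Maurey (2011). If $\sum_ku_ku_k^\top\preceq K\,\mathrm{Id}$ and $g_k\ge0$, then
$$E\prod_kg_k(Hu_k)\le\prod_k\{E\,g_k(Hu_k)^{2K}\}^{1/(2K)}.\tag{12}$$

We recall where the constant comes from. By duality, (12) states that $\sum_k\mathrm{Ent}(\phi_k)\le2K\,\mathrm{Ent}(\phi)$ for each density $\phi$ on $SO(d)$, where $\phi_k=E[\phi\mid Hu_k]$. Entropy is the integral of Fisher information along the heat flow, which commutes with these conditional expectations. View the gradient of $\phi$ as an antisymmetric matrix $A$. The Fisher information of $\phi_k$ is at most $\int2\|Au_k\|^2/\phi$, and $\sum_k\|Au_k\|^2\le K\|A\|_{HS}^2$.

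For bounded centered $f$, take $g_k=\overline{e^{\lambda f}}$ in (12) and apply Jensen's inequality. For $0<\lambda<3/(2K\|f\|_\infty)$,
$$\log Ee^{\lambda\sum_kf(O_k)}\le\frac n{2K}\log Pe^{2K\lambda f}\le\frac{nK\lambda^2Pf^2}{1-2K\lambda\|f\|_\infty/3}.$$
Thus Bernstein's inequality holds, with constants depending only on $K$.

This inequality and the fact that each $O_k$ has law $P$ are the only properties of the sample used in the proof of the bracketing maximal inequality (van der Vaart, 1998, Lemmas 19.33 and 19.34). For a class $\mathcal H$ with envelope $F$ and $L^2(P)$-norms below $\delta$, we therefore have
$$E^*\sup_{g\in\mathcal H}|\mathbb G_ng|\le C_K\Big\{\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal H,L^2(P))}\,d\epsilon+\sqrt n\,PF\mathbf 1\{F>\sqrt n\,a_\delta\}\Big\},$$
where $a_\delta=\delta\{1+\log N_{[\,]}(\delta,\mathcal H,L^2(P))\}^{-1/2}$.

Take for $\mathcal H$ the differences of elements of $\mathcal F$ with norm below $\delta$. By B1, the integral tends to zero with $\delta$, uniformly in $N$. For fixed $\delta$, the number $a_\delta$ is bounded away from zero, so the last term tends to zero by uniform square integrability. ∎

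### 5.5 Proof of Proposition 4

Let $\delta=\sqrt{d/N}$. The empirical mean and covariance of the $X_i$ are within $O_P(\delta)$ of $0$ and $\mathrm{Id}$, the latter by (F2). By polar decomposition, the estimated directions satisfy $\max_i\|\hat U_i-QU_i\|=O_P(\delta)$ for some orthogonal matrix $Q$.

Couple the initial directions as $\theta_0$ and $Q\theta_0$. As long as the two runs agree, the inner products that they compare differ by $O_P(n\delta)$, uniformly over the steps.

Consider the run based on the true $U_i$. Given the past, the values $\langle U_i,\theta_{k-1}\rangle$ in batch $k$ are independent, with density proportional to $(1-z^2)^{(d-3)/2}$. With probability tending to one, all these values lie in $[-1/2,1/2]$ for all $k$. In that case (6) gives $\rho_k^2\ge1-t_k^2\ge3/4$.

The logarithmic derivative of the density is $O(d)$ on $[-3/4,3/4]$. Given a second smallest value in $[-1/2,1/2]$, the smallest is therefore within $\epsilon\le1/d$ of it with probability $O(d\epsilon)$. So all $n$ gaps exceed $\epsilon$ with probability $1-O(nd\epsilon)-o(1)$.

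Since $R>0$, we have $d=O(n\log N)$, and $N\ge n^8$ gives $n^2d\delta\to0$. Choose $\epsilon$ with $n\delta\ll\epsilon\ll1/(nd)$. By induction on $k$, the two runs agree with probability tending to one. ∎

### 5.6 Proof of Theorem 5

**A Gaussian prior.** Fix $\epsilon\in(0,1)$. Let the $a_v$ be independent centered Gaussian variables with variance $n^{-1/2}$. In (a) with $R=\infty$, take $\beta_v=0$. In all other cases $d\to\infty$, and we take independent $\beta_v\sim\mathcal N(0,(1-\epsilon)\tau_v^2\,\mathrm{Id}/d)$. The prior probability of $\mathcal M$ tends to one.

The selection probabilities depend only on what has been observed, so they cancel from the posterior. The posterior is thus Gaussian, with independent strata.

Suppose that $k_v$ observations are read in stratum $v$. Let $W_v$ be the Gram matrix of their $X_i/\sqrt d$, and $\lambda_v$ its least eigenvalue, with $\lambda_v=1$ if $k_v=0$. The posterior precision of $a_v$ is
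$$\sqrt n+\mathbf 1^\top\big\{\sigma_v^2\,\mathrm{Id}+(1-\epsilon)\tau_v^2W_v\big\}^{-1}\mathbf 1\ \le\ \sqrt n+\frac{k_v}{\sigma_v^2+(1-\epsilon)\tau_v^2\lambda_v},\tag{13}$$
where the terms in $\tau_v$ are absent if $\beta_v=0$.

**Proof of (a).** Suppose first that $R<\infty$, so that $n=o(d)$. We bound $\lambda_v$ by the net argument familiar from restricted isometry estimates.

Fix $w\in(0,1]$, $x<\kappa_{\rm exh}(wR)$ and $\eta\in(0,1)$. There are at most $e^{(wR+o(1))d}$ subsets of size $k=\lceil wn\rceil$. The unit sphere of $\mathbb R^k$ has an $\eta$-net of size at most $(3/\eta)^k=e^{o(d)}$. For a given subset and a given unit vector $u$, $\|\sum_iu_iX_i\|^2$ has law $\chi^2_d$.

By (F1), with probability tending to one this quantity exceeds $xd$ for all subsets and all points of the net. By (5), every subset of size $k$ then has least eigenvalue at least $(\sqrt x-C\eta)_+^2$. By interlacing, so does every smaller subset.

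Use a fine grid of values of $w$ and the continuity of $\kappa_{\rm exh}$. Whatever the procedure, we obtain
$$\lambda_v\ge\kappa_{\rm exh}(Rk_v/n)-o_P(1).$$

Let $\varsigma^2$ be the posterior variance of $\Psi(P)=\sum_vp_va_v$. The vector $(k_v/n)_v$ lies in the compact set $\{w\ge0,\ \sum_vw_v\le1\}$. The function minimized in $\sigma_*^2(R)$ is decreasing in each $w_v$ and tends to infinity as $w_v\to0$. Hence (13) gives
$$n\varsigma^2\ge(1-\epsilon)\sigma_*^2(R)-o_P(1).$$
For $R=\infty$, the same bound follows directly from (13).

The posterior probability of the event in (4) is at most $2\Phi(c\,\sigma_*(R)/\sqrt{n\varsigma^2})-1$. Taking expectations, and letting $N\to\infty$ and then $\epsilon\to0$, proves (4).

For attainment, apply Proposition 3(a) to $f=Y$ along arbitrary sequences in $\mathcal M$, passing to subsequences on which $\Sigma(f)$ converges. This function is uniformly square integrable, and $\Sigma(f)\le\sigma_*^2(R)$ for the stated design and allocation.

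**Proof of (b).** Any given sample is drawn with probability at most the product of its first order inclusion probabilities, hence at most $(Cn/N)^n$. For determinantal designs this is Hadamard's inequality. For rejective designs it follows from negative association (Joag-Dev and Proschan, 1983).

Fix $\eta>0$ and sum over the $\binom Nn\le(eN/n)^n$ possible samples. By (F2), the Gram matrix of the selected $X_i/\sqrt d$ has an eigenvalue below $1-\eta$ with probability at most $2(eC)^ne^{-c_\eta d}$, for some $c_\eta>0$. This tends to zero because $n=o(d)$.

Thus $\lambda_v\ge1-o_P(1)$, and (13) gives $n\varsigma^2\ge(1-\epsilon)\sigma_*^2(0)-o_P(1)$. We conclude as in (a). ∎
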